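# A Short Proof of the Freund–Zha Recurrences for Formally Biorthogonal Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

The look-ahead Levinson algorithm of Freund and Zha rests on recurrences for the formally biorthogonal polynomials of a Toeplitz bilinear form. The recurrences hold for arbitrary complex moments and for any increasing sequence of degrees at which the moment matrices are nonsingular. We give a short, self-contained proof of this theorem by showing that each step is an oblique Gram–Schmidt step. Three expansions in the basis dual to the monomials yield both the recurrence coefficients and the nonsingularity of the matrices that must be inverted. Biorthogonality then needs no separate computation. The same argument shows that every pair of monic sequences with the required biorthogonality arises from the recurrences.

## 1 Introduction

A sequence $\{t_i\}_{i=-\infty}^{\infty}$ of complex numbers determines the Toeplitz matrices

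$$T_n=[\,t_{i-j}\,]_{i,j=0,\ldots,n},\qquad n=0,1,\ldots. \tag{1.1}$$

If $T_0,\ldots,T_n$ are all nonsingular, a linear system with matrix $T_n$ can be solved in $\mathcal O(n^2)$ operations by the Levinson algorithm and its variants [14, 15]. In polynomial terms, these methods are the Szegő recursions [8, 1] for the *formally biorthogonal polynomials* (FBOPs) associated with (1.1).

Extensions that pass over exactly singular submatrices were given in [3, 11]. Chan and Hansen [2] used look-ahead to pass over ill-conditioned ones as well. Freund and Zha [6] then found recurrences that link the FBOPs along an arbitrary subsequence of the degrees at which they exist uniquely. This is the main theorem of their paper [6, Theorem 4.3] and the basis of their solver. Later work includes a look-ahead Bareiss algorithm [5], recurrences derived in the Padé table [9, 10, 12], and a block Toeplitz solver based on interpolation problems [16].

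The proof in [6] is the only one we know of the theorem in that form. It first proves, by contradiction, that two small matrices are nonsingular. It then pairs each new polynomial with the monomials $\lambda^j$ and checks that the terms cancel. This check is split into several ranges of $j$ and two kinds of step, and parallel formulas are needed for the second family of polynomials.

In this paper, we replace that verification by one identity: the correction that the recurrence subtracts from $\lambda\varphi_n$ is the projection of $\lambda\varphi_n$ onto the polynomials of degree less than the latest selected degree. What is left is orthogonal to those polynomials by the definition of a projection. The proof of the identity is three expansions in one basis, and it gives the nonsingularity at the same time. No result from the literature is assumed.

The ingredients are classical. For positive definite matrices, the view of the Szegő recursions as projection steps is standard; see Kailath, Vieira, and Morf [13], Gragg [7], and the recent account in [4, Appendix A]. The first and last columns of $T_n^{-1}$ play a central part in Toeplitz inversion [15, 11]. We use the same shift and reversal properties of the bilinear form as [6]. Our contribution is the short route from these ingredients to the look-ahead recurrences.

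Section 2 fixes notation and defines FBOPs. Section 3 introduces the projection and proves the identity. Section 4 states and proves the theorem and its converse, and compares the two proofs. Section 5 contains closing remarks.

## 2 Preliminaries

### 2.1 Notation

We write $\mathcal P_n$ for the complex polynomials in $\lambda$ of degree at most $n$, with $\mathcal P_{-1}=\{0\}$. Empty sums are zero. A *block* is a row vector of polynomials. If $d$ is the largest degree in a block $\Psi$, its *reverse* is $\widehat\Psi(\lambda)=\lambda^d\Psi(1/\lambda)$.

The last unit vector is denoted by $e$ and the down-shift matrix by $Z$, so that

$$Z\,[\,c_1\ \ \cdots\ \ c_h\,]^T=[\,0\ \ c_1\ \ \cdots\ \ c_{h-1}\,]^T .$$

Their dimensions will be clear from the context.

### 2.2 The Bilinear Form and Its FBOPs

Define a bilinear form on polynomials by

$$\langle\lambda^i,\lambda^j\rangle=t_{i-j},\qquad i,j\ge0 .$$

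For blocks $\Psi$ and $\Phi$, let $\langle\Psi,\Phi\rangle$ be the matrix with entries $\langle\psi_i,\varphi_j\rangle$. A polynomial $p$ is *right orthogonal* to $\mathcal P_{m-1}$ if $\langle\lambda^j,p\rangle=0$ for $0\le j<m$. It is *left orthogonal* to $\mathcal P_{m-1}$ if $\langle p,\lambda^j\rangle=0$ for these $j$.

**Definition 2.1** *A right (left)* FBOP *of degree $m$ is a monic polynomial of degree $m$ that is right (left) orthogonal to $\mathcal P_{m-1}$. It is regular if it is the only such polynomial.*

For $m\ge1$, these conditions form a square linear system for the $m$ lower coefficients, with matrix $T_{m-1}$ or $T_{m-1}^T$. Hence regular FBOPs of degree $m$ exist exactly when $m=0$ or $T_{m-1}$ is nonsingular. We call such an $m$ a *regular degree*.

The Toeplitz structure is used through two identities:

$$\langle\lambda^j,\lambda p\rangle=\langle\lambda^{j-1},p\rangle\qquad (j\ge1), \tag{2.1}$$

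$$\langle\lambda^j,\lambda^{m-1}p(1/\lambda)\rangle=\langle p,\lambda^{m-1-j}\rangle\qquad(0\le j<m,\ \ p\in\mathcal P_{m-1}). \tag{2.2}$$

By linearity it suffices to check them for $p=\lambda^i$. Both sides of (2.1) are then $t_{j-1-i}$, and both sides of (2.2) are $t_{i+j-m+1}$.

## 3 A Projection Associated with Toeplitz Matrices

Let $m\ge1$ be a regular degree. The columns of $T_{m-1}^{-1}$ are the coefficient vectors of a basis $\chi_0,\ldots,\chi_{m-1}$ of $\mathcal P_{m-1}$ that is dual to the monomials: $\langle\lambda^i,\chi_j\rangle=\delta_{ij}$ for $0\le i,j<m$. For any polynomial $p$, put

$$\pi_m p=\sum_{j=0}^{m-1}\chi_j\,\langle\lambda^j,p\rangle . \tag{3.1}$$

By duality, $\pi_m$ fixes every element of $\mathcal P_{m-1}$, and $p-\pi_mp$ is right orthogonal to $\mathcal P_{m-1}$. We also put $\pi_0=0$.

**Lemma 3.1** *Let $m$ be a regular degree and $0\le s<m$. Let $\Phi$ and $\Psi$ be blocks of monic polynomials of degrees $s,\ldots,m-1$ that are, respectively, right and left orthogonal to $\mathcal P_{s-1}$. Put*

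$$\Lambda=[\,\lambda^s\ \cdots\ \lambda^{m-1}\,],\qquad F=\langle\Lambda,\Phi\rangle,\qquad G=\langle\Psi,\Lambda\rangle .$$

*Then $F$ and $G$ are nonsingular, and every polynomial $p$ that is right orthogonal to $\mathcal P_{s-1}$ satisfies*

$$\pi_m(\lambda p)=\widehat\Psi\,G^{-T}e\,\langle1,\lambda p\rangle+\Phi\,F^{-1}Z\,\langle\Lambda,p\rangle . \tag{3.2}$$

*Proof.* Apply (3.1) to the entries of $\Phi$, to those of $\widehat\Psi$ using (2.2), and to $\lambda p$ using (2.1). Dropping the terms that vanish by orthogonality to $\mathcal P_{s-1}$, we get

$$\begin{aligned}
\Phi&=\sum_{i=s}^{m-1}\chi_i\,\langle\lambda^i,\Phi\rangle
&&=[\,\chi_s\ \cdots\ \chi_{m-1}\,]\,F,\\
\widehat\Psi&=\sum_{i=s}^{m-1}\chi_{m-1-i}\,\langle\Psi,\lambda^i\rangle^T
&&=[\,\chi_{m-1-s}\ \cdots\ \chi_0\,]\,G^T,\\
\pi_m(\lambda p)&=\chi_0\langle1,\lambda p\rangle+\sum_{i=s}^{m-2}\chi_{i+1}\langle\lambda^i,p\rangle
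&&=\chi_0\langle1,\lambda p\rangle+[\,\chi_s\ \cdots\ \chi_{m-1}\,]\,Z\langle\Lambda,p\rangle .
\end{aligned}$$

The entries of $\Phi$ are linearly independent, and so are those of $\widehat\Psi$. The first two lines therefore show that the square matrices $F$ and $G^T$ have trivial kernels, and that

$$[\,\chi_s\ \cdots\ \chi_{m-1}\,]=\Phi F^{-1},\qquad \chi_0=\widehat\Psi G^{-T}e .$$

Substituting these into the third line gives (3.2). □

## 4 Recurrence Relations for FBOPs

### 4.1 The General Recursions

Fix any increasing sequence of regular degrees

$$0=n_0<n_1<n_2<\cdots, \tag{4.1}$$

indexed by $0\le k\le K$ if it is finite, in which case $n_{K+1}=\infty$. If it is infinite, put $K=\infty$. Nothing is assumed about the degrees left out of (4.1), which may or may not be regular.

We seek monic polynomials $\varphi_n,\psi_n$ of degree $n$, for $n=0,1,\ldots$, such that

$$\langle\lambda^j,\varphi_n\rangle=\langle\psi_n,\lambda^j\rangle=0\qquad\text{whenever}\quad 0\le j<n_k\le n<n_{k+1}. \tag{4.2}$$

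For $0\le k<K$, let $\Phi^{(k)}$, $\Psi^{(k)}$, and $\Lambda^{(k)}$ be the blocks formed by $\varphi_n$, $\psi_n$, and $\lambda^n$ for $n_k\le n<n_{k+1}$. Put

$$F^{(k)}=\langle\Lambda^{(k)},\Phi^{(k)}\rangle,\qquad G^{(k)}=\langle\Psi^{(k)},\Lambda^{(k)}\rangle .$$

Let $f_k$ and $g_k$ be the last columns of $F^{(k)}$ and $(G^{(k)})^T$ with their last entries deleted.

The recurrences of [6] start from $\varphi_0=\psi_0=1$. For $n\ge0$, let $k\ge-1$ be the index with $n_{k+1}\le n+1<n_{k+2}$, and set

$$\varphi_{n+1}=\lambda\varphi_n-\widehat\Psi^{(k)}\alpha_n-
\begin{cases}\Phi^{(k)}\mu_n,& n+1=n_{k+1},\\[2pt] \sum_{i=n_{k+1}}^{n}\xi_i^{(n)}\varphi_i,& n+1>n_{k+1},\end{cases} \tag{4.3}$$

$$\psi_{n+1}=\lambda\psi_n-\widehat\Phi^{(k)}\beta_n-
\begin{cases}\Psi^{(k)}\nu_n,& n+1=n_{k+1},\\[2pt] \sum_{i=n_{k+1}}^{n}\zeta_i^{(n)}\psi_i,& n+1>n_{k+1},\end{cases} \tag{4.4}$$

where

$$\begin{aligned}
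\alpha_n&=(G^{(k)})^{-T}e\,\langle1,\lambda\varphi_n\rangle, &\qquad \mu_n&=(F^{(k)})^{-1}\begin{bmatrix}0\\ f_k\end{bmatrix},\\
\beta_n&=(F^{(k)})^{-1}e\,\langle\lambda\psi_n,1\rangle, & \nu_n&=(G^{(k)})^{-T}\begin{bmatrix}0\\ g_k\end{bmatrix}.
\end{aligned} \tag{4.5}$$

The numbers $\xi_i^{(n)},\zeta_i^{(n)}\in\mathbb C$ are arbitrary. For $k=-1$, the terms containing blocks are omitted.

**Theorem 4.1 (Freund and Zha)** *For any sequence* (4.1) *of regular degrees and any choice of $\xi_i^{(n)}$ and $\zeta_i^{(n)}$, the matrices $F^{(k)}$ and $G^{(k)}$, $0\le k<K$, are nonsingular, and* (4.3)–(4.5) *define monic polynomials $\varphi_n,\psi_n$ of degree $n$ that satisfy* (4.2)*. In particular, $\varphi_{n_k}$ and $\psi_{n_k}$ are the regular* FBOP*s of degree $n_k$.*

*Proof.* Assume that the polynomials of degrees $0,\ldots,n$ are defined, are monic, and satisfy (4.2). This is true for $n=0$. With $k$ as in (4.3), put $m=n_{k+1}$. We claim that (4.3) is the Gram–Schmidt step

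$$\varphi_{n+1}=\bigl(\lambda\varphi_n-\pi_m(\lambda\varphi_n)\bigr)-\sum_{i=m}^{n}\xi_i^{(n)}\varphi_i . \tag{4.6}$$

For $k=-1$, this holds because $\pi_0=0$. For $k\ge0$, we have $n\ge m-1\ge n_k$, so Lemma 3.1 applies to $\Phi^{(k)}$, $\Psi^{(k)}$, and $p=\varphi_n$, with $s=n_k$. Thus $F^{(k)}$ and $G^{(k)}$ are nonsingular. The vector $\langle\Lambda^{(k)},\varphi_n\rangle$ is the last column of $F^{(k)}$ if $n+1=m$, and it is zero by (4.2) if $n+1>m$. So (3.2) says that $\pi_m(\lambda\varphi_n)$ equals $\widehat\Psi^{(k)}\alpha_n+\Phi^{(k)}\mu_n$ in the first case and $\widehat\Psi^{(k)}\alpha_n$ in the second. This proves (4.6).

The bracket in (4.6) is monic of degree $n+1$. Both it and $\varphi_m,\ldots,\varphi_n$ are right orthogonal to $\mathcal P_{m-1}$. Hence $\varphi_{n+1}$ has the required properties.

Replacing $t_i$ by $t_{-i}$ transposes the form and preserves the regular degrees. It exchanges the roles of $\varphi$ and $\psi$, and of $F^{(k)}$ and $(G^{(k)})^T$, and so turns (4.3) into (4.4). The same conclusion therefore holds for $\psi_{n+1}$, which completes the induction. The last assertion is (4.2) for $n=n_k$, since $n_k$ is a regular degree. □

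REMARK. If $n_k=k$ for all $k$, every block has one entry and $Z=0$. Then (3.2) and (4.6) give the Szegő recursion

$$\varphi_{n+1}=\lambda\varphi_n-\widehat\psi_n\,\frac{\langle1,\lambda\varphi_n\rangle}{\langle\psi_n,\lambda^n\rangle}.$$

REMARK. The proof above replaces Lemma 4.2 and the computations (4.24)–(4.33) of [6]. For a step with $n+1=n_{k+1}$, those computations treat three ranges separately:

$$0\le j<h_k,\qquad h_k\le j<n_k,\qquad n_k\le j<n_{k+1},\qquad\text{where } h_k=n_{k+1}-n_k .$$

The first and third ranges overlap when $h_k>n_k$, as always happens for $k=0$, and further terms must then be taken into account. For example, when $n_1=1$ and $k=n=0$, formula (4.28) of [6] would read $t_{-1}=0$. The further terms cancel, so the theorem is unaffected. In Lemma 3.1 the question does not arise, because nothing requires $\chi_0,\ldots,\chi_{m-1-s}$ to be different from $\chi_s,\ldots,\chi_{m-1}$.

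### 4.2 A Converse

Lemma 3.1 does not depend on how the blocks were produced. It therefore also shows that the recurrences miss no solution of (4.2).

**Corollary 4.2** *Let* (4.1) *be a sequence of regular degrees, and let $\varphi_n,\psi_n$, $n\ge0$, be any monic polynomials of degree $n$ that satisfy* (4.2)*. Then* (4.3)–(4.5) *hold for exactly one choice of the numbers $\xi_i^{(n)}$ and $\zeta_i^{(n)}$.*

*Proof.* As in the proof of Theorem 4.1, Lemma 3.1 shows that (4.3) is equivalent to (4.6). The left side of

$$\bigl(\lambda\varphi_n-\pi_m(\lambda\varphi_n)\bigr)-\varphi_{n+1}=q+\sum_{i=m}^n\xi_i^{(n)}\varphi_i$$

lies in $\mathcal P_n$, so this equation holds for unique $q\in\mathcal P_{m-1}$ and $\xi_i^{(n)}\in\mathbb C$. The left side and the sum are right orthogonal to $\mathcal P_{m-1}$. Hence so is $q$, and $q=\pi_mq=0$. The statement for $\psi_{n+1}$ follows by transposing the form. □

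## 5 Concluding Remarks

We have shown that the Freund–Zha recurrences are Gram–Schmidt steps in which the projection is evaluated from the last complete pair of blocks. The recurrences are short because the projection of $\lambda\varphi_n$ involves only the first column and the last $n_{k+1}-n_k$ columns of $T_{n_{k+1}-1}^{-1}$. The reversed left block supplies the first column, and the right block supplies the last ones. Only field operations were used, so the results hold over any field.

Our detailed comparison has been with the proof in [6]. We have not compared the argument line by line with the derivations of the related algorithms in [5, 9, 10, 12, 16]. Like the original theorem, our results concern exact arithmetic and make no claim about rounding errors or the choice of look-ahead steps.
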